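# The representer theorem in Banach spaces by way of the exponential loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micchelli and Pontil showed that an interpolant in a Banach space has minimal norm exactly when some linear combination of the data functionals peaks at it. The usual proofs obtain this combination from the Hahn–Banach theorem or from a separation theorem. We give a short proof which uses neither. If no such combination existed, a certain finite sum of exponentials would have a minimum, and its gradient there would exhibit an interpolant of smaller norm. The dual problem for the coefficients and the representer theorem for regularization then follow in a few lines.

## 1 Introduction

Many learning algorithms select an element of a real Banach space $\mathcal X$ by minimizing a functional

$$E(x):=V\big((L_j(x):j\in\mathbb Z_m),\|x\|\big). \tag{1.1}$$

Here $\mathbb Z_m:=\{0,\dots,m-1\}$, the observations $L_j$ are bounded linear functionals, and $V:\mathbb R^m\times\mathbb R_+\to\mathbb R$ is strictly increasing in its last variable. In a Hilbert space every minimizer is a linear combination of the representers of the $L_j$, see e.g. [9]. The main result of Micchelli and Pontil [7, Thm. 1] gives the corresponding statement for an arbitrary Banach space. It implies that at any nonzero minimizer $x_0$ there is a nonzero functional $L$ in the span of the $L_j$ such that

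$$L(x_0)=\|L\|\,\|x_0\|. \tag{1.2}$$

In $\mathcal L^p$ and Orlicz spaces this equation leads to their representation of $x_0$ by *function composition*. Our purpose is to prove their theorem as simply as we can.

The proof in [7] quotes the duality formula for the distance to a subspace, which is a consequence of the Hahn–Banach theorem. It then identifies the annihilator of the common kernel of the $L_j$. Wang and Xu [11] develop this approach in detail, along with a second one based on subdifferentials. Unser [10] treats dual spaces by Hahn–Banach extension and duality mappings. One may also argue by separation in $\mathbb R^m$, as is done in [3, Lemma 3.3] for Helly's closely related theorem on systems of linear equations [5].

In each case the difficulty lies in the quoted result. Indeed, let $\mathcal X$ be $\mathbb R^m$ with any norm and let the $L_j$ be the coordinates. The theorem then says that the unit ball has a supporting hyperplane at every boundary point, so a self-contained proof has to establish at least this much. The proof below uses two facts from calculus: closed bounded subsets of $\mathbb R^m$ are compact, and the gradient of a smooth function vanishes at a minimum.

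Both of its devices have a history. Mangasarian [6, c. 3] uses compactness of the sphere to reduce separation to Gordan's theorem of the alternative. Borwein and Lewis [2, Sec. 2.2] prove Gordan's theorem by approximately minimizing the logarithm of a sum of exponentials. Rogers [8] constructs martingale measures by minimizing an expected exponential. What we add is the observation that, in the present problem, the first device supplies *strict* inequalities in every direction, and these give the second an *exact* minimizer. No theorem of the alternative and no passage to a limit is then required.

Section 2 contains the whole proof. In section 3 we deduce the dual characterization of the coefficients [7, Thm. 2], and in section 4 we return to (1.1). Section 5 compares the argument with the earlier ones.

## 2 Minimal norm interpolation and the exponential loss

Let $\mathcal X$ be a real normed space, not necessarily complete, let $\{L_j:j\in\mathbb Z_m\}\subset\mathcal X^*$ and let $y\in\mathbb R^m\backslash\{0\}$. We write $c\cdot d$ and $|c|$ for the Euclidean inner product and norm on $\mathbb R^m$. For $c\in\mathbb R^m$ and $x\in\mathcal X$ we set

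$$L_c:=\sum_{j\in\mathbb Z_m}c_jL_j,\qquad r(x):=(L_j(x)-y_j:j\in\mathbb Z_m).$$

We call $x$ an *interpolant* if its residual $r(x)$ is zero. We assume that an interpolant exists and define

$$\mu:=\inf\{\|x\|:r(x)=0,\ x\in\mathcal X\}. \tag{2.3}$$

An interpolant of norm $\mu$ is a *minimal norm interpolant*. Following [7], a nonzero $L\in\mathcal X^*$ *peaks* at a nonzero $x_0\in\mathcal X$ when (1.2) holds.

Every interpolant $x$ satisfies $c\cdot y=L_c(x)\le\|L_c\|\,\|x\|$. Therefore

$$c\cdot y\le\mu\|L_c\|,\qquad c\in\mathbb R^m, \tag{2.4}$$

and the choice $c=y$ shows that $\mu>0$.

As in [7], we take the $L_j$ to be linearly independent, so that $L_c\ne0$ for $c\neq0$. Nothing is lost, because passing to a maximal independent subfamily changes neither the interpolants nor the set of pairs $(L_c,\,c\cdot y)$.

**Lemma 1.** *Equality holds in (2.4) for some $c\ne0$.*

**Proof.** Suppose that $c\cdot y<\mu\|L_c\|$ for every $c$ in the unit sphere $S$ of $\mathbb R^m$. Since $\mu\|L_c\|=\sup\{L_c(x):\|x\|<\mu\}$ and $c\cdot r(x)=L_c(x)-c\cdot y$, the open sets

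$$\{c\in\mathbb R^m: c\cdot r(x)>0\},\qquad \|x\|<\mu,$$

cover $S$. Choose a finite subcover, corresponding to points $x^i$, $i\in\mathbb Z_n$. The continuous function $c\mapsto\max_i c\cdot r(x^i)$ has a minimum $\delta>0$ on $S$, and so

$$F(c):=\sum_{i\in\mathbb Z_n}e^{\,c\cdot r(x^i)}\ \ge\ e^{\delta|c|},\qquad c\in\mathbb R^m. \tag{2.5}$$

Hence $F$ attains its minimum over $\mathbb R^m$ at some point $b$, where

$$0=\frac{\nabla F(b)}{F(b)}=\sum_{i\in\mathbb Z_n}w_i\,r(x^i),\qquad w_i:=\frac{e^{\,b\cdot r(x^i)}}{F(b)}. \tag{2.6}$$

The weights $w_i$ are positive and sum to one. Since $r$ is affine, (2.6) says that $\sum_i w_ix^i$ is an interpolant. Its norm is at most $\sum_iw_i\|x^i\|<\mu$, which contradicts (2.3). □

We can now prove the theorem of Micchelli and Pontil.

**Theorem 1.** *An element $x_0\in\mathcal X$ is a minimal norm interpolant if and only if it is an interpolant and $L_c$ peaks at $x_0$ for some $c\in\mathbb R^m$.*

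**Proof.** Let $x_0$ be an interpolant. If $\|x_0\|=\mu$, the vector $c$ of Lemma 1 gives $L_c(x_0)=c\cdot y=\|L_c\|\,\|x_0\|$. Conversely, if some $L_c$ peaks at $x_0$, then (2.4) gives $\|L_c\|\,\|x_0\|=c\cdot y\le\mu\|L_c\|$, and so $\|x_0\|=\mu$. □

We remark that Lemma 1 does not require the infimum in (2.3) to be attained. When it is attained, one and the same vector $c$ serves for all minimal norm interpolants.

## 3 Learning the coefficients: duality

The coefficients can be found by solving a convex problem in $m$ variables. In [7] the proof of this fact uses distance duality again, followed by a formula for a directional derivative and a separation argument. Here we read it off from Lemma 1. In the terminology of [7], $\mathcal X$ is *weakly compact* if each bounded sequence in it has a weakly convergent subsequence.

**Theorem 2.** *We have that*

$$\min\{\|L_c\|:c\cdot y=1\}=1/\mu. \tag{3.7}$$

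*If, moreover, $\mathcal X$ is weakly compact, there is an $\hat x\in\mathcal X$ such that $\|\hat x\|=1$, $L_j(\hat x)=y_j/\mu$ for $j\in\mathbb Z_m$, and $L_{\hat c}(\hat x)=\|L_{\hat c}\|$ for every solution $\hat c$ of (3.7).*

**Proof.** By (2.4), $\|L_c\|\ge1/\mu$ whenever $c\cdot y=1$. The vector of Lemma 1 has $c\cdot y>0$, and dividing it by $c\cdot y$ gives equality. This proves (3.7).

If $x_0$ is a minimal norm interpolant, then $\hat x:=x_0/\mu$ has all the stated properties, because

$$L_{\hat c}(\hat x)=\hat c\cdot y/\mu=1/\mu=\|L_{\hat c}\|.$$

It remains to recall why $x_0$ exists when $\mathcal X$ is weakly compact. Take a weakly convergent sequence of interpolants whose norms tend to $\mu$. Its limit $x_0$ is an interpolant. The norm of a weak limit is at most the lower limit of the norms [3, Prop. 3.5], so $\|x_0\|=\mu$. □

The existence of $x_0$ is taken as known in [7], and the property of weak limits behind it does depend on the Hahn–Banach theorem. It plays no part in Theorem 1, in (3.7), or in the next section.

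## 4 Learning from noisy data: regularization

We pass from interpolation to regularization by the reduction used in [7].

**Corollary 1.** *If $x_0\ne0$ minimizes the functional (1.1), then $L_c$ peaks at $x_0$ for some $c\in\mathbb R^m$.*

**Proof.** Set $y_j:=L_j(x_0)$, $j\in\mathbb Z_m$. An interpolant of these data with norm smaller than $\|x_0\|$ would give a smaller value of $E$, so there is none. In particular $0$ is not an interpolant, that is, $y\ne0$. Now apply Theorem 1. □

As an example, let $\mathcal X=\mathcal L^p$ with $1<p<\infty$, and let $L_j(f)=\int fg_j$, where $g_j\in\mathcal L^q$ and $1/p+1/q=1$. Define $\phi(t):=|t|^{q-1}\mathrm{sign}(t)$. By the case of equality in Hölder's inequality, $L_c$ peaks at $f$ only if $f$ is a positive multiple of $\phi(\sum_jc_jg_j)$. After rescaling $c$, every minimizer of (1.1) therefore has the form

$$f=\phi\Big(\sum_{j\in\mathbb Z_m}c_jg_j\Big). \tag{4.8}$$

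This is the function representation of [7]. For $p=2$ it reduces to the familiar linear expansion.

## 5 Discussion

We have proved Theorem 1 for every real normed space in three steps: cover the sphere, minimize (2.5), and average. The earlier proofs are also brief if extension or separation is granted. Since those results contain the difficulty, the comparison should include their proofs.

The route through *extension* first defines a functional on the span of $x_0$ and the common kernel of the $L_j$, and computes its norm. It then proves the inequality which permits extension by one dimension, and iterates it. Finite codimension allows an induction here in place of Zorn's lemma. Finally, it shows that a functional which vanishes on the common kernel is a combination of the $L_j$. In our proof only such combinations ever appear, so nothing has to be extended or identified.

The route through *separation* uses the supporting hyperplane theorem for the image of a ball in $\mathbb R^m$, see [1, 4] for the standard proof. One passes to the closure of this image and shows that $y$ can be approached from outside the closure. One then projects the approaching points onto the closure, derives the variational inequality for each projection, and extracts a limit of the unit normals. Our proof works with finitely many points of the open ball, whose averages stay in that ball. It needs no closure, projection or limit of hyperplanes, and convexity enters only through the triangle inequality in the last line of the proof of Lemma 1.

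The finite subcover is not constructed explicitly, so the proof does not provide an algorithm. To compute the coefficients one should still solve (3.7).
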